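# Max-min Weighted SIR on Multiuser Downlink: A Short Proof of Optimality and Geometric Convergence via Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tan, Chiang and Srikant proposed a distributed algorithm for joint power control and beamforming that maximizes the minimum weighted SIR of a multiuser downlink under a total power constraint. We give a short, self-contained proof of their theorem that it converges geometrically to the optimum. The channels are nonzero and normalized to unit noise, and any nonnegative initial powers and any initial beamformers with nonzero direct gains are allowed. The proof rests on one identity: with the beamformers fixed, a power update replaces each inverse weighted SIR by an average of the previous ones. No fixed-point theorem, Perron-Frobenius theorem, projective metric or duality theorem is used. If $s$ is the largest single-user SNR at full power, we also show that the power error after $k$ iterations is $O(k(s/(s+2))^k)$, and that no smaller base depending only on $s$ is possible.

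*Index Terms*— Power control, Beamforming, Max-min fairness, Uplink-downlink duality, Geometric convergence.

## I. Introduction

We study a base station that serves several single-antenna users from an antenna array under a total power budget. The goal is to choose powers and beamformers that maximize the smallest weighted Signal-to-Interference Ratio (SIR). Each beamformer affects every user, so the users cannot be optimized separately. The algorithm of Tan, Chiang and Srikant [1, Algorithm 2] interleaves a power update in a virtual uplink, a beamformer update and a downlink power update. Their main convergence result [1, Theorem 1] states that the downlink power tends to the optimum geometrically from any initial point. This is the theorem that we reprove. We do not treat the later results of [1] on sum rate and mean squared error.

The existing proofs combine several substantial results. The one in [1] uses the extended coupling matrix of [2], the duality and convergence analysis of [3], and Krause's concave Perron-Frobenius theorem [4]. Cai, Quek and Tan [5] analyzed the problem by nonlinear Perron-Frobenius theory, and thereby also proved the convergence of a related iteration in [6]. The shortest route that we know is the one followed, in a multicell setting, by Huang, Tan and Rao [7]. It derives uplink-downlink duality from the spectral theory of nonnegative matrices. It then applies the nonlinear theory to the uplink, and again to the downlink with the beamformers at their optimal value. A related approach to the uplink uses contraction in Hilbert's projective metric [8], [9].

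Our approach is to follow the users' inverse weighted SIRs along a single run of the algorithm. A power update replaces these numbers by averages of their old values. Because of the noise, all the averages share a common term, so the gap between the largest and the smallest shrinks by a fixed factor. This gap also bounds the length of the next step. Hence the powers converge, in both links and while the beamformers are still moving. One chain of three inequalities then shows that the limit is optimal.

The ingredients have well-known origins. Shrinking a gap by overlapping averages is the classical argument for the convergence of Markov chains [10], and White [11] used it in dynamic programming, where each step includes an optimization. A positive noise term is also the source of contraction in [4], [12]. The cancellation behind our optimality proof is standard in uplink-downlink duality [3], [13]. The sharper constant in Section IV is a special case of Hopf's inequality [14], which we prove directly. Our contribution is to reduce the whole theorem to the averaging identity, which also makes the rate explicit.

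Section II gives the model. Section III states the theorem and the two lemmas used to prove it. Section IV gives the sharp rate and two examples, and Section V concludes. The proofs are in the Appendix, whose Parts A–C form the complete proof of the theorem.

Vectors and matrices are in boldface, and vector inequalities hold entrywise. We write $(\cdot)^\dagger$ for the conjugate transpose, $\circ$ for the entrywise product and $\rho(\cdot)$ for the spectral radius. The *spread* of a real vector is $\mathrm{sp}(\mathbf r)=\max_l r_l-\min_l r_l$. Constants in $O(\cdot)$ do not depend on the iteration index $k$.

## II. System Model

There are $N$ transmit antennas, $L$ users and a power budget $\bar P>0$. User $l$ has a channel $\mathbf h_l\in\mathbb C^N\setminus\{\mathbf 0\}$, a noise power $n_l>0$ and a weight $\beta_l>0$. Replacing $(\mathbf h_l,n_l)$ by $(\mathbf h_l/\sqrt{n_l},1)$ changes no downlink SIR. We make this replacement, so that $\mathbf h_l$ denotes the normalized channel.

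For unit-norm beamformers $\mathbf U=[\mathbf u_1\dots\mathbf u_L]$, let $G_{lj}=G_{lj}(\mathbf U)=|\mathbf h_l^\dagger\mathbf u_j|^2$. With downlink power $\mathbf p$ and virtual uplink power $\mathbf q$, the interference plus noise in the two links is

$$I_l(\mathbf p,\mathbf U)=1+\sum_{j\ne l}G_{lj}p_j,\qquad \hat I_l(\mathbf q,\mathbf U)=1+\sum_{j\ne l}G_{jl}q_j, \tag{1}$$

and the SIRs are

$$\mathsf{SIR}_l(\mathbf p,\mathbf U)=\frac{p_lG_{ll}}{I_l(\mathbf p,\mathbf U)},\qquad \widehat{\mathsf{SIR}}_l(\mathbf q,\mathbf U)=\frac{q_lG_{ll}}{\hat I_l(\mathbf q,\mathbf U)}. \tag{2}$$

Define

$$s=\bar P\max_l\|\mathbf h_l\|_2^2,\qquad \theta=\frac{s}{1+s}<1. \tag{3}$$

Every gain $G_{lj}$ lies in $[0,s/\bar P]$. Let $\Sigma=\{\mathbf x\ge\mathbf 0:\mathbf 1^\top\mathbf x=\bar P\}$. When all $G_{ll}$ are positive, the matrix $\mathbf B(\mathbf U)$ of [1] has entries $B_{ll}=1/(\bar PG_{ll})$ and $B_{lj}=(G_{lj}+1/\bar P)/G_{ll}$ for $j\neq l$.

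## III. Max-min Weighted SIR Optimization

The problem is

$$\begin{array}{ll}\text{maximize}&\min_l\ \mathsf{SIR}_l(\mathbf p,\mathbf U)/\beta_l\\ \text{subject to}&\mathbf 1^\top\mathbf p\le\bar P,\quad \mathbf p\ge\mathbf 0,\quad \|\mathbf u_l\|_2=1\ \ \forall\, l,\\ \text{variables:}&\mathbf p,\ \mathbf U.\end{array} \tag{4}$$

### A. Algorithm and optimal solution

For $\mathbf q\ge\mathbf 0$, the linear minimum mean squared error (LMMSE) beamforming matrix $\mathbf U(\mathbf q)$ has columns

$$\mathbf u_l(\mathbf q)=\frac{\mathbf R_l^{-1}\mathbf h_l}{\|\mathbf R_l^{-1}\mathbf h_l\|_2},\qquad \mathbf R_l=\mathbf I+\sum_{j\ne l}q_j\mathbf h_j\mathbf h_j^\dagger. \tag{5}$$

For any $\mathbf U$ we have $\hat I_l(\mathbf q,\mathbf U)=\mathbf u_l^\dagger\mathbf R_l\mathbf u_l$. The Cauchy-Schwarz inequality for $\mathbf R_l^{-1/2}\mathbf h_l$ and $\mathbf R_l^{1/2}\mathbf u_l$ therefore gives

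$$\frac{G_{ll}(\mathbf U)}{\hat I_l(\mathbf q,\mathbf U)}\le\mathbf h_l^\dagger\mathbf R_l^{-1}\mathbf h_l, \tag{6}$$

with equality exactly when $\mathbf u_l$ equals $\mathbf u_l(\mathbf q)$ up to a phase.

**Algorithm 1** ([1, Algorithm 2]):

1) Compute the following uplink powers, and rescale them to have sum $\bar P$:
$$q_l(k+1)=\beta_l\,\hat I_l(\mathbf q(k),\mathbf U(k))\,/\,G_{ll}(\mathbf U(k))\quad\forall\, l. \tag{7}$$

2) Set $\mathbf U(k+1)=\mathbf U(\mathbf q(k+1))$.

3) Compute the following downlink powers, and rescale them to have sum $\bar P$:
$$p_l(k+1)=\beta_l\,I_l(\mathbf p(k),\mathbf U(k+1))\,/\,G_{ll}(\mathbf U(k+1))\quad\forall\, l. \tag{8}$$

Both (7) and (8) are the update $p_l\leftarrow\beta_lp_l/\mathsf{SIR}_l$ of [15]. We have cancelled the user's own power, so that zero initial powers are allowed. The first step is defined exactly when $\mathbf h_l^\dagger\mathbf u_l(0)\ne0$ for all $l$.

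**Theorem 1:** In the model of Section II, the following hold.

(a) Problem (4) has an optimal solution $(\mathbf p^\star,\mathbf U^\star)$, unique up to the phases of the beamformers. One can take $\mathbf U^\star=\mathbf U(\mathbf q^\star)$ for a positive $\mathbf q^\star\in\Sigma$.

(b) The optimal value is $1/\rho(\mathrm{diag}(\boldsymbol\beta)\mathbf B(\mathbf U^\star))$, and $\mathbf p^\star$ is the Perron eigenvector of this matrix, scaled to have sum $\bar P$.

(c) For all $\mathbf p(0),\mathbf q(0)\ge\mathbf 0$ and all $\mathbf U(0)$ with $\mathbf h_l^\dagger\mathbf u_l(0)\ne0$ for every $l$, Algorithm 1 converges to such a triple $(\mathbf q^\star,\mathbf U^\star,\mathbf p^\star)$, with

$$\|\mathbf q(k)-\mathbf q^\star\|+\|\mathbf U(k)-\mathbf U^\star\|=O(\theta^k),\qquad\|\mathbf p(k)-\mathbf p^\star\|=O(k\theta^k). \tag{9}$$

In particular, all three sequences converge geometrically.

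*Remark 1:* This contains [1, Theorem 1], with two necessary clarifications of its wording. First, the statement there omits the factor $\mathrm{diag}(\boldsymbol\beta)$, which is needed for unequal weights and does appear in [1, Lemma 1]. Second, the unit-noise virtual uplink must use the normalized channels. The normalization is introduced in [1, Section II], where the divisor $n_l$ should read $\sqrt{n_l}$. Example 2 shows that the conclusion can fail without it.

### B. Power control as averaging

In the next lemma, $\mathbf x$ stands for the power in either link, $\mathbf r$ for the inverse weighted SIRs, and $\mathbf g$ for the cross gains seen by one user.

**Lemma 1:** Let $\mathbf x\in\Sigma$ and $\mathbf r$ be positive vectors. Put $\bar r=\mathbf r^\top\mathbf x/\bar P$ and $\mathbf x^+=\mathbf r\circ\mathbf x/\bar r$. Then $\|\mathbf x^+-\mathbf x\|_1\le\bar P\,\mathrm{sp}(\mathbf r)/\bar r$. Moreover, there are numbers $0<a\le b$ with $b-a\le\theta\,\mathrm{sp}(\mathbf r)$ such that

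$$a\,(1+\mathbf g^\top\mathbf x)\le\bar r\,(1+\mathbf g^\top\mathbf x^+)\le b\,(1+\mathbf g^\top\mathbf x)\qquad\forall\,\mathbf g\in[0,s/\bar P]^L. \tag{10}$$

Since $a$ and $b$ do not depend on $\mathbf g$, the estimate covers all users and all beamformers at once. Applying it to each link shows that the algorithm equalizes the weighted SIRs.

**Lemma 2:** From any initial point allowed in Theorem 1, Algorithm 1 converges at the rates (9) to positive vectors $\mathbf q^\star,\mathbf p^\star\in\Sigma$ and to $\mathbf U^\star=\mathbf U(\mathbf q^\star)$. There are $\tau,\sigma>0$ such that

$$\widehat{\mathsf{SIR}}_l(\mathbf q^\star,\mathbf U^\star)=\tau\beta_l,\qquad\mathsf{SIR}_l(\mathbf p^\star,\mathbf U^\star)=\sigma\beta_l\qquad\forall\, l. \tag{11}$$

*Remark 2:* Lemma 2 makes no reference to problem (4). We prove convergence first, and then use the limit $\mathbf q^\star$ as a certificate of optimality. In this order, the existence of a fixed point, the equality $\sigma=\tau$ of the downlink and uplink values, and the eigenvector formula all come out as consequences. These are the facts for which the earlier proofs call on outside theorems.

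## IV. Sharp Rate and Examples

A slightly longer calculation improves the constant in Lemma 1. It is not needed for Theorem 1.

**Theorem 2:** Lemmas 1 and 2 and Theorem 1 remain true with $\theta$ replaced by $\kappa=s/(s+2)$.

The first example shows that the base $\kappa$ cannot be lowered for any $s$. We do not claim that the factor $k$ in (9) is necessary.

*Example 1:* Let $N=1$, $L=2$, $h_1=h_2=1$, $\boldsymbol\beta=\mathbf 1$ and $\bar P=s$. All gains equal 1, so Step 3 gives $p_1(k+1)=s(1+p_2(k))/(s+2)$ for $\mathbf p(k)\in\Sigma$, and symmetrically for $p_2$. Each iteration multiplies $p_1-p_2$ by $-\kappa$. From $\mathbf p(0)=(s,0)^\top$ we get $\|\mathbf p(k)-\mathbf p^\star\|_1=s\kappa^k$.

The second example shows why the channels must be normalized.

*Example 2:* Take the unnormalized channels $\mathbf h_1=(1,0)^\top$ and $\mathbf h_2=(1,1)^\top/\sqrt2$, with noise powers $(\epsilon,2\epsilon)$, $\boldsymbol\beta=\mathbf 1$ and $\bar P=2$. In this example the gains refer to these channels. Run the unit-noise uplink on them from $\mathbf q(0)=\mathbf 1$ and $\mathbf U(0)=\mathbf U(\mathbf q(0))$. It remains at this point, with direct gains $9/10$ and cross gains $1/5$. The downlink update rescales $(p_2/5+\epsilon,\ p_1/5+2\epsilon)$, so $p_2(k)\to(4+20\epsilon)/(4+15\epsilon)$. This limit tends to 1 as $\epsilon\to0$.

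On the other hand, zero-forcing with powers $(2/3,4/3)$ gives both users the SIR $1/(3\epsilon)$. At the optimum, user 2 therefore needs $p_2^\star G_{22}\ge2/3$, and user 1 then needs $G_{12}\le9\epsilon$. As $\epsilon\to0$, the second bound forces $G_{22}\to1/2$, so $\liminf p_2^\star\ge4/3$. For small $\epsilon$, the unnormalized iteration thus misses the optimal power.

## V. Conclusion

The normalized power update averages the users' inverse weighted SIRs. For nonzero channels normalized to unit noise, this fact and the Cauchy-Schwarz inequality give the geometric convergence of the joint power and beamforming algorithm of [1]. The limiting uplink power then certifies global optimality. The same argument yields $s/(s+2)$ as the best base of convergence that can be stated in terms of the SNR $s$ alone.

## VI. Appendix

### A. Proof of Lemma 1

The number $\bar r$ is an average of the $r_l$, and $x_l^+-x_l=x_l(r_l-\bar r)/\bar r$. This gives the bound on $\|\mathbf x^+-\mathbf x\|_1$. Next,

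$$\bar r\,\frac{1+\mathbf g^\top\mathbf x^+}{1+\mathbf g^\top\mathbf x}=\frac{\bar r+\sum_jg_jx_jr_j}{1+\sum_jg_jx_j}. \tag{12}$$

The right side is an average of $\bar r,r_1,\dots,r_L$. Since $\mathbf g^\top\mathbf x\le s$, the total weight on $r_1,\dots,r_L$ is at most $\theta$. The average therefore lies between

$$a=(1-\theta)\bar r+\theta\min_lr_l\qquad\text{and}\qquad b=(1-\theta)\bar r+\theta\max_lr_l.\qquad\blacksquare$$

### B. Proof of Lemma 2

For $\mathbf p,\mathbf q\in\Sigma$, put

$$T_l(\mathbf q)=\frac{\beta_l\hat I_l(\mathbf q,\mathbf U(\mathbf q))}{G_{ll}(\mathbf U(\mathbf q))},\qquad S_l(\mathbf p,\mathbf q)=\frac{\beta_lI_l(\mathbf p,\mathbf U(\mathbf q))}{G_{ll}(\mathbf U(\mathbf q))}.$$

Since $\mathbf R_l$ is positive definite and $\mathbf h_l\ne\mathbf 0$, the functions $\mathbf U(\cdot)$, $T_l$ and $S_l$ are smooth, and the last two are positive. As $\Sigma$ is compact and convex, all three are Lipschitz, and $T_l$ and $S_l$ lie between two positive constants.

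For $k\ge1$, the powers $\mathbf q(k),\mathbf p(k)$ are positive and belong to $\Sigma$. Their successors are $\mathbf T(\mathbf q(k))$ and $\mathbf S(\mathbf p(k),\mathbf q(k+1))$, divided by $\mathbf 1^\top\mathbf T/\bar P$ and $\mathbf 1^\top\mathbf S/\bar P$ respectively. Hence these divisors, and all the powers for $k\geq 1$, are bounded away from zero. The divisors play the role of $\bar r$ below.

*Uplink.* Let $r_l(k)=T_l(\mathbf q(k))/q_l(k)$. Apply Lemma 1 to $\mathbf x=\mathbf q(k)$ and $\mathbf r=\mathbf r(k)$, so that $\mathbf x^+=\mathbf q(k+1)$. Fix $l$. For any $\mathbf U$ with $G_{ll}>0$, take $g_l=0$ and $g_j=G_{jl}$ for $j\ne l$, and multiply (10) by $\beta_l/G_{ll}$. Now minimize each of the three terms over $\mathbf U$. By (6), the result is

$$a\,T_l(\mathbf q(k))\le\bar r\,T_l(\mathbf q(k+1))\le b\,T_l(\mathbf q(k)).$$

Dividing by $T_l(\mathbf q(k))=\bar r\,q_l(k+1)$ gives $a\le r_l(k+1)\le b$ for every $l$. Hence

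$$\mathrm{sp}(\mathbf r(k+1))\le\theta\,\mathrm{sp}(\mathbf r(k)).$$

By the first bound in Lemma 1, $\|\mathbf q(k+1)-\mathbf q(k)\|_1=O(\theta^k)$.

*Downlink.* Let $d_l(k)=S_l(\mathbf p(k),\mathbf q(k+1))/p_l(k)$. Apply Lemma 1 to $\mathbf x=\mathbf p(k)$ and $\mathbf r=\mathbf d(k)$, so that $\mathbf x^+=\mathbf p(k+1)$. With the gains of $\mathbf U(k+1)$, take $g_l=0$ and $g_j=G_{lj}$ for $j\ne l$. Multiply (10) by $\beta_l/G_{ll}$ and divide by $S_l(\mathbf p(k),\mathbf q(k+1))=\bar r\,p_l(k+1)$ to get

$$a\le\frac{S_l(\mathbf p(k+1),\mathbf q(k+1))}{p_l(k+1)}\le b.$$

Replacing $\mathbf q(k+1)$ by $\mathbf q(k+2)$ turns the middle term into $d_l(k+1)$. This changes it by $O(\theta^k)$, because $S_l$ is Lipschitz and the powers are bounded away from zero. Hence

$$\mathrm{sp}(\mathbf d(k+1))\le\theta\,\mathrm{sp}(\mathbf d(k))+O(\theta^k).$$

Dividing by $\theta^{k+1}$ and summing gives $\mathrm{sp}(\mathbf d(k))=O(k\theta^k)$. By Lemma 1, $\|\mathbf p(k+1)-\mathbf p(k)\|_1=O(k\theta^k)$.

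*Limits.* Summing the increments shows that $\mathbf q(k)$ and $\mathbf p(k)$ converge to positive vectors in $\Sigma$ at the rates (9). The rate for $\mathbf U(k)$ follows because $\mathbf U(\cdot)$ is Lipschitz. Finally, $r_l(k)\to\beta_l/\widehat{\mathsf{SIR}}_l(\mathbf q^\star,\mathbf U^\star)$ and $d_l(k)\to\beta_l/\mathsf{SIR}_l(\mathbf p^\star,\mathbf U^\star)$. Both spreads tend to zero, which gives (11). $\blacksquare$

### C. Proof of Theorem 1

Take the limits from Lemma 2. Let $(\mathbf p,\mathbf U)$ be feasible in (4), with objective value $t$. Then

$$t\sum_lq_l^\star I_l(\mathbf p,\mathbf U)\ \le\ \sum_l\frac{q_l^\star p_lG_{ll}(\mathbf U)}{\beta_l}\ \le\ \tau\sum_lp_l\hat I_l(\mathbf q^\star,\mathbf U)\ \le\ \tau\sum_lq_l^\star I_l(\mathbf p,\mathbf U). \tag{13}$$

The first inequality follows from the definition of $t$. The second holds because $\widehat{\mathsf{SIR}}_l(\mathbf q^\star,\mathbf U)\le\tau\beta_l$, by (6) and (11). In the third, the cross terms $q_l^\star G_{lj}p_j$ with $j\neq l$ are the same on both sides, and what remains is $\mathbf 1^\top\mathbf p\le\bar P=\mathbf 1^\top\mathbf q^\star$.

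Thus $t\le\tau$. At $(\mathbf p^\star,\mathbf U^\star)$ we have $t=\sigma$, and all three inequalities are equalities. So $\sigma=\tau$, and this pair is optimal.

For uniqueness, suppose that $t=\tau$. Then $\mathbf p$ is positive and the second inequality in (13) is tight. By the equality case of (6), $\mathbf U=\mathbf U^\star$ up to phases. If $\mathbf p\ne\mathbf p^\star$, then $\alpha=\min_lp_l/p_l^\star<1$, since $\mathbf 1^\top\mathbf p\le\mathbf 1^\top\mathbf p^\star$. A user attaining this minimum has $p_l=\alpha p_l^\star$ and $I_l(\mathbf p,\mathbf U)>\alpha I_l(\mathbf p^\star,\mathbf U^\star)$. Its SIR is then below $\tau\beta_l$, a contradiction. This proves (a), and Lemma 2 now gives (c).

For (b), let $\mathbf A=\mathrm{diag}(\boldsymbol\beta)\mathbf B(\mathbf U^\star)$. Since $\mathbf p^\star\in\Sigma$, the downlink equations in (11) read $\tau\mathbf A\mathbf p^\star=\mathbf p^\star$. Hence $\tau\,\mathrm{diag}(\mathbf p^\star)^{-1}\mathbf A\,\mathrm{diag}(\mathbf p^\star)$ has positive entries and unit row sums. Such a matrix fixes $\mathbf 1$ and does not increase the maximum norm, so its spectral radius is 1. Any real vector that it fixes is constant, as one sees from a largest entry. Thus $\rho(\mathbf A)=1/\tau$, and $\mathbf p^\star$ spans the corresponding eigenspace. $\blacksquare$

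### D. Proof of Theorem 2

The value of $\theta$ enters Parts B and C only through Lemma 1. Let $M$ denote the average in (12), and let $a$ and $b$ be its minimum and maximum over $\mathbf g\in[0,s/\bar P]^L$. Both are positive, so it suffices to prove $b-a\le\kappa\,\mathrm{sp}(\mathbf r)$.

Put $K=1+s$ and $c_j=1+\bar Pg_j\in[1,K]$. Then

$$M=\frac{\sum_jc_jx_jr_j}{\sum_jc_jx_j}.$$

If $\mathbf r$ is constant, then $a=b$. Otherwise, shifting and scaling $\mathbf r$ in this formula preserves $(b-a)/\mathrm{sp}(\mathbf r)$, so we may assume that $\min_jr_j=0$ and $\max_jr_j=1$. With $\omega=\sum_jx_jr_j/\sum_jx_j(1-r_j)>0$, we have

$$\frac{M}{1-M}=\frac{\sum_jc_jx_jr_j}{\sum_jc_jx_j(1-r_j)}\in\Big[\frac{\omega}{K},\,K\omega\Big].$$

Since $\omega+1/\omega\ge2$, it follows that

$$b-a\le\frac{K\omega}{1+K\omega}-\frac{\omega}{K+\omega}=\frac{K^2-1}{K^2+1+K(\omega+1/\omega)}\le\frac{K-1}{K+1}=\kappa.\qquad\blacksquare$$
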